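# A Sharp Cutoff Threshold for Inner Product Graph Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

An inner product graph decoder becomes far more expressive when some latent coordinates, called cutoffs, enter with a negative sign. We ask how many such coordinates sparse graphs need, and give an exact answer. With $\lfloor d/2\rfloor+1$ cutoffs, every $d$-degenerate graph can be reconstructed in a dimension independent of its number of nodes $N$. With any smaller positive number of cutoffs, the worst-case dimension has order $\log N$. For dense graphs, one missing cutoff can cost linearly many dimensions. As a consequence, the symmetric sign rank of a matrix of sign rank $r$ can be $2r-2$ or more, while it never exceeds $2r-1$.

## 1 Introduction

### 1.1 Background

The inner product decoder joins two nodes when their latent vectors form an acute angle. Lee, Zhang and Kondor (2024) showed that this rule needs linearly many dimensions even for a star. They proposed decoders that, after rescaling coordinates, take the form

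$$\operatorname{sign}(\mathbf A)=\operatorname{sign}(\mathbf X\mathbf X^\top-\mathbf Y\mathbf Y^\top),\qquad \mathbf X\in\mathbb R^{N\times p},\quad \mathbf Y\in\mathbb R^{N\times q}.\tag{1}$$

We call the $q$ columns of $\mathbf Y$ *cutoffs*. Their complex decoder is the case $p=q$, and their diagonal decoder learns how to split a given budget $p+q$.

Section 2 formulates the problem and constructs embeddings. Section 3 proves the matching lower bound. Section 4 treats dense graphs, and Section 5 concludes. Two mechanical proofs are deferred to the appendix.

### 1.2 Problem motivation

One cutoff already repairs the star. It also suffices to express a constant threshold on inner products, Euclidean distances or hyperbolic distances. It is therefore unclear what a second or a tenth cutoff contributes. The sign rank cannot tell us, since it counts both kinds of coordinates together.

We ask: *how many cutoffs are needed to reconstruct all graphs of a given sparsity in bounded dimension?* We measure sparsity by degeneracy, which allows hubs of arbitrarily high degree. A graph is *$d$-degenerate* if its nodes can be ordered so that each has at most $d$ earlier neighbors.

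### 1.3 Notable related work

When the number of cutoffs is unrestricted, polynomial interpolation gives bounded dimension for graphs of bounded degree (Alon, Frankl and Rödl, 1985; Chanpuriya et al., 2020). Chanpuriya et al. (2023) extended this to bounded arboricity with a decoder of the form (1).

The closest earlier lower bound that we know concerns a single constant cutoff. Reiterman, Rödl and Šiňajová (1989) showed that some cubic graphs then need $\Omega(\log N/\log\log N)$ dimensions. Frankl and Maehara (1988) proved a logarithmic upper bound on the sphericity of bounded-degree graphs. Kang et al. (2011) showed that four ordinary coordinates and a constant threshold suffice for planar graphs. Hyperbolic thresholds are studied by Bläsius et al. (2026). Peysakhovich et al. (2021) study indefinite graph embeddings, and Muravya et al. (2026) bound the total dimension of indefinite embeddings of metrics, with the signature left free.

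Rescaling a matrix before bounding its rank or inertia is an established idea (Forster, 2002; Kwan and Wigderson, 2024; Chen and Zhang, 2026). We use a weighted form of the assignment scaling of Olschowka and Neumaier (1996). Our hard graphs are built in layers, in the manner of Zykov (1949).

### 1.4 Our Contributions

Let $R(N,d,q)$ be the least dimension in which (1), with at most $q$ cutoffs, can reconstruct every $d$-degenerate graph on $N$ nodes.

**Theorem 1.1.** *Fix $d\ge1$. For $N\ge 2$,*

$$R(N,d,q)\ \begin{cases}=N-1 & \text{if } q=0,\\ =\Theta_d(\log N) & \text{if } 1\le q\le\lfloor d/2\rfloor,\\ \le 2d^2+4d+5 & \text{if } q\ge\lfloor d/2\rfloor+1.\end{cases}$$

After the first cutoff, the order of growth stays unchanged until there are exactly $\lfloor d/2\rfloor+1$ of them. The main work is the lower bound in the middle line, which holds for explicit graphs.

For every $k$, we also construct graphs that have dimension $k$ with $k$ cutoffs but need dimension $\Omega_k(N)$ with $k-1$ cutoffs (Theorem 4.1). These determine, to within one dimension, the worst-case cost of requiring a sign representation to be symmetric (Theorem 4.2).

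## 2 Constructing Low Rank Embeddings

Equip $\mathbb R^p\times\mathbb R^q$ with the form $\langle(x,y),(x',y')\rangle=x\cdot x'-y\cdot y'$.

**Definition 2.1.** A *$(p,q)$-embedding* of a graph assigns a vector $z_u$ to each node so that distinct nodes $u,v$ are adjacent exactly when $M_{uv}=\langle z_u,z_v\rangle$ is positive. Its *dimension* is $p+q$. It is *strict* if $M$ has no zero entry.

As in Lee et al. (2024), zero is decoded as a non-edge and the diagonal is unconstrained. Every Gram matrix of this form has at most $p$ positive and at most $q$ negative eigenvalues.

### 2.1 Zero or one cutoff

**Lemma 2.2.** *Suppose that $n>p$ and $\langle w_a,w_b\rangle\le0$ for all distinct $a,b\in[n]$. Then some convex combination $t$ of $w_1,\dots,w_n$ satisfies $\langle t,t\rangle\le0$.*

*Proof.* The Gram matrix $W$ is not positive definite, so $c^\top Wc\le0$ for some $c\ne0$. Replacing each $c_a$ by $|c_a|$ cannot increase this value. Normalize the coefficients to have sum one. ∎

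If $q=0$, this forces $t=0$. But any convex combination of the leaves of a star has positive product with the center. Hence the star on $N$ nodes needs $p\ge N-1$. Conversely, $\mathbf A-\lambda_{\min}(\mathbf A)I$ is positive semidefinite and singular. This proves the first line of Theorem 1.1.

For the rest of this section, $G$ is $d$-degenerate with nodes $1,\dots,N$ in degeneracy order. Write $N^-(v)$ for the earlier neighbors of $v$. The next bound follows the random projection method of Frankl and Maehara (1988).

**Proposition 2.3.** *The graph $G$ has a $(p,1)$-embedding with $p=O(d^2\log N)$.*

*Proof.* Put $\delta=1/(2d)$ and $x_v=e_v+\delta\sum_{w\in N^-(v)}e_w$. Then $\|x_v\|^2\le2$. The product $x_u\cdot x_v$ is at least $\delta$ on edges and at most $d\delta^2=\delta/2$ on non-edges.

The Johnson–Lindenstrauss lemma maps $N$ vectors of bounded norm into dimension $O(\eta^{-2}\log N)$ while changing each inner product by at most $\eta$. Apply it with $\eta=\delta/5$ and subtract the constant $3\delta/4$. ∎

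### 2.2 Bounded dimension

We first use polynomial interpolation without counting cutoffs.

**Lemma 2.4.** *Some matrix $S$ of rank at most $4d+2$ is positive on the edges of $G$ and negative on its non-edges.*

*Proof.* Let $P_v(t)=\frac12-\prod_{w\in N^-(v)}(t-w)^2$. For $u<v$, the value $P_v(u)$ is positive if $uv$ is an edge and negative otherwise. Set

$$S_{uv}=\Lambda^uP_u(v)+\Lambda^vP_v(u).$$

For large $\Lambda$, the term of the later node determines the sign. Each of the two terms defines a matrix of rank at most $2d+1$. ∎

**Proposition 2.5.** *The graph $G$ has an embedding with $k=\lfloor d/2\rfloor+1$ cutoffs and dimension at most $2d^2+4d+5$.*

*Proof.* We use the standard greedy partition into induced forests. Process the nodes in order, and put each in one of $k$ classes containing at most one of its earlier neighbors. Such a class exists because $2k>d$. The resulting classes $F_1,\dots,F_k$ induce forests.

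Kang et al. (2011) proved that every planar graph admits vectors in $\mathbb R^4$ such that distinct nodes are adjacent exactly when their dot product is at least $1$. Lowering the threshold slightly gives each forest a $(4,1)$-embedding whose matrix $M_i$ has no off-diagonal zero.

Factor the matrix of Lemma 2.4 as $S_{uv}=a_u\cdot b_v$ in $\mathbb R^{4d+2}$. Let $e_1,\dots,e_{k-1}$ be the standard basis of $\mathbb R^{k-1}$ and put $e_k=0$. For $u\in F_i$, define

$$x_u=a_u\otimes e_i+\delta\sum_{l<i}b_u\otimes e_l .$$

If $u\in F_i$ and $v\in F_j$ with $i<j$, then

$$x_u\cdot x_v=\delta S_{uv}+\delta^2(i-1)\,b_u\cdot b_v .$$

For small $\delta>0$, all these products have the correct sign. Now add $\Lambda(M_1\oplus\dots\oplus M_k)$ to the Gram matrix of the $x_u$. For large $\Lambda$, this corrects the signs within each class and changes nothing between classes.

The resulting embedding has $k$ cutoffs and dimension $(k-1)(4d+2)+5k\le2d^2+4d+5$. ∎

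## 3 Lower Bounds for the Number of Cutoffs

Fix $k,n\ge2$. The graph $G_{k,n}$ has disjoint layers $V_1,\dots,V_k$. The first layer has $n$ nodes. For $j\ge2$, the layer $V_j$ has one node for every tuple

$$(u_1,\dots,u_{2j-2})\in(V_1\cup\dots\cup V_{j-1})^{2j-2},$$

and this node is joined to the entries of its tuple. There are no other edges. The graph is $(2k-2)$-degenerate. Since $|V_{\le j}|\le|V_{<j}|^{2j-1}$, it has at most $n^{(2k)^k}$ nodes.

Throughout this section, let $\varepsilon=1/(4k^24^k)$.

**Theorem 3.1.** *Every strict embedding of $G_{k,n}$ with fewer than $k$ cutoffs has dimension*

$$f>\frac{\log n}{(2k)^k\log(1+4/\varepsilon)}.$$

In low dimension, the rows of $M$ fall into few clusters of nearly equal rows. Two large clusters in a sparse graph always have a non-edge between them. If they also have an edge between them, they must be nearly orthogonal. We will find $k$ nearly orthogonal clusters, each with a partner cluster that certifies its independence from the later ones. Each step uses two more neighbors, one in the previous cluster and one in its partner. This accounts for the threshold $d/2$.

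### 3.1 Scaling and inertia

For a symmetric matrix $M$ and a set $S$ of indices, write

$$\Gamma(S)=\{v:\ |M_{uv}|=1\text{ for some }u\in S\}.$$

**Lemma 3.2.** *Let $\mu$ be a positive weighting of the nodes. The vectors of a strict embedding can be rescaled by positive factors so that $|M_{uv}|\le1$ for all $u,v$, and $\mu(\Gamma(S))\ge\mu(S)$ for every set $S$.*

*Proof.* Minimize $\sum_u\mu(u)s_u$ subject to $s_u+s_v\ge\log|M_{uv}|$ for all $u,v$. The constraints with $u=v$ bound each $s_u$ from below, so a minimizer exists. Replace $z_u$ by $e^{-s_u}z_u$. All entries now have modulus at most one, with equality exactly at the tight constraints.

Consider moving $s$ in the direction $\mathbf 1_{\Gamma(S)}-\mathbf 1_S$. For a tight pair $(u,v)$, we have $v\in\Gamma(S)$ whenever $u\in S$, and $u\in\Gamma(S)$ whenever $v\in S$. Thus $s_u+s_v$ does not decrease, and a small move remains feasible. Optimality gives $\mu(\Gamma(S))-\mu(S)\ge0$. ∎

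**Lemma 3.3.** *Let $b_1,c_1,\dots,b_k,c_k$ be nodes of a $(p,q)$-embedding, with repetitions allowed. Suppose that all entries of $M$ have modulus at most one and that, for every $j$,*

1. $M_{b_jc_j}=-1$;
2. $M_{b_jb_j}\le2\varepsilon$;
3. $|M_{b_jb_i}|\le2\varepsilon$ *and* $|M_{b_jc_i}|\le2\varepsilon$ *for all* $i<j$.

*Then $q\ge k$.*

The proof is a perturbation estimate, given in Appendix A.1.

### 3.2 Proof of Theorem 3.1

Consider a strict embedding of dimension $f$. Put $L=(1+4/\varepsilon)^f$, and note that $L\ge4k$. We assume $n\ge L^{(2k)^k}$ and show that the embedding has at least $k$ cutoffs.

**Step 1: weights.** We make later layers very light, so that they cannot supply all the partners of a cluster in an earlier layer. Define

$$\gamma_0=1,\qquad \gamma_j=\frac{\gamma_{j-1}^{\,2j-1}}{4L^2}.$$

Give each node of $V_1$ weight $1/(2n)$. For $j\ge2$, give the node $(u_1,\dots,u_{2j-2})\in V_j$ weight

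$$\frac{\gamma_{j-1}}2\prod_{i=1}^{2j-2}\mu(u_i).$$

Since $\gamma_j\le\gamma_{j-1}/4$, induction gives $\mu(V_j)\le\gamma_{j-1}/2$ and $\mu(V_{\le j})\le1$. Consequently,

$$\mu(V_{>j})\le\gamma_j,\qquad \mu(u)\le1/n\quad\text{for every node }u.\tag{2}$$

We also have $\gamma_j\ge L^{-a_j}$, where $a_0=0$ and $a_j=(2j-1)a_{j-1}+3$. Here $a_1+1=4$, and $a_j+1\le2j(a_{j-1}+1)$ for $j\ge2$. Hence $a_k+1\le(2k)^k$, and

$$\gamma_kn\ge L\ge4k.\tag{3}$$

**Step 2: cells.** Rescale the embedding by Lemma 3.2 with these weights. The rows of $M$ lie in the $\ell_\infty$ unit ball of a space of dimension at most $f$. By comparing volumes, a maximal $\varepsilon/2$-separated set of rows has at most $L$ elements. We can therefore partition the nodes into at most $L$ *cells*, within each of which rows differ by at most $\varepsilon$.

Since $M$ is symmetric, its entries on the product of two cells differ by at most $2\varepsilon$.

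**Step 3: clusters and partners.** We construct sets $B_j\subseteq V_j$ and $C_j\subseteq V_{\le j}$ for $j=1,\dots,k$ such that:

- each of $B_j,C_j$ lies in a single cell and has weight at least $\gamma_j$;
- every node of $B_j$ has a neighbor in $B_i$ and a neighbor in $C_i$, for every $i<j$;
- $C_j\subseteq\Gamma(B_j)$.

Put $S_1=V_1$. For $j\ge2$, let $S_j\subseteq V_j$ consist of the tuples in

$$B_1\times C_1\times\dots\times B_{j-1}\times C_{j-1}.$$

These tuples are nodes of $V_j$ because all the factors lie in $V_{<j}$. In both cases,

$$\mu(S_j)\ge\tfrac12\gamma_{j-1}^{\,2j-1}=2L^2\gamma_j.$$

Let $B_j$ be the heaviest intersection of $S_j$ with a cell. Then $\mu(B_j)\ge2L\gamma_j$. By Lemma 3.2 and (2),

$$\mu\bigl(\Gamma(B_j)\cap V_{\le j}\bigr)\ge2L\gamma_j-\gamma_j\ge L\gamma_j.$$

Let $C_j$ be the heaviest intersection of $\Gamma(B_j)\cap V_{\le j}$ with a cell. All three properties hold.

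**Step 4: signs.** By (2) and (3), each constructed set has at least $4k$ nodes. Let $P,Q$ be two of these sets, possibly equal or overlapping. Choose disjoint subsets of $P$ and $Q$, each of size $2k-1$. A $(2k-2)$-degenerate graph contains no $K_{2k-1,2k-1}$, so some pair between these subsets is a non-edge. Step 2 gives

$$M_{uv}\le2\varepsilon\qquad\text{for all }u\in P,\ v\in Q.\tag{4}$$

If there is also an edge between $P$ and $Q$, Step 2 gives

$$|M_{uv}|\le2\varepsilon\qquad\text{for all }u\in P,\ v\in Q.\tag{5}$$

Choose $b_j\in B_j$ and $c_j\in C_j$ with $|M_{b_jc_j}|=1$. By (4), this entry is $-1$, and $M_{b_jb_j}\le2\varepsilon$. For $i<j$, estimate (5) applies to both $(B_j,B_i)$ and $(B_j,C_i)$. Lemma 3.3 now gives $q\ge k$. ∎

### 3.3 Allowing zero entries

Subtracting a small constant removes zeros, but may spend a cutoff. To keep the threshold exact, we attach a small forest instead. The proof of the next lemma is in Appendix A.2.

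**Lemma 3.4.** *Let $T_f$ consist of $f+1$ disjoint stars, each with $f+1$ leaves. If the disjoint union of $G$ and $T_f$ has a $(p,q)$-embedding with $p+q\le f$, then $G$ has a strict $(p,q)$-embedding.*

*Proof of Theorem 1.1.* Only the logarithmic lower bound remains. Let $d\ge2$ and $k=\lfloor d/2\rfloor+1$. For large $N$, set

$$n=\left\lfloor(N/2)^{1/(2k)^k}\right\rfloor,\qquad f=\left\lfloor\frac{\log n}{(2k)^k\log(1+4/\varepsilon)}\right\rfloor .$$

The disjoint union of $G_{k,n}$ and $T_f$ is $d$-degenerate and has at most $N$ nodes. Pad it with isolated nodes. By Lemma 3.4 and Theorem 3.1, every embedding with fewer than $k$ cutoffs has dimension greater than $f=\Omega_d(\log N)$. ∎

## 4 Generalizations to Dense Graphs

### 4.1 Higher stars

For sparse graphs, the first cutoff removes the linear obstruction. For dense graphs, such an obstruction exists at every number of cutoffs.

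Let $U_j=\{\pm1\}^{j-1}\times[n]$ for $1\le j\le k$, and let $U_{k+1}=\{\pm1\}^k$. To a node $u\in U_j$ with sign vector $\sigma$, assign

$$y_u=e_j-\frac1{2k}\sum_{i<j}\sigma_ie_i\ \in\mathbb R^k,\qquad\text{where }e_{k+1}=0.$$

Perturb these vectors slightly so that no dot product vanishes and no nonzero dot product changes sign. Let $H_{k,n}$ be the graph in which $u,v$ are adjacent when $y_u\cdot y_v<0$. It has $n(2^k-1)+2^k$ nodes.

Direct computation shows that $U_1,\dots,U_k$ are independent sets. Moreover, for $i<j$, a node of $U_j$ is adjacent to all of $U_i$ if $\sigma_i=1$, and to none of it if $\sigma_i=-1$.

**Theorem 4.1.** *The graph $H_{k,n}$ has a $(0,k)$-embedding. Every $(p,q)$-embedding of it with $q<k$ has $p\ge n$.*

*Proof.* The first statement holds by construction. Suppose that $p<n$. We construct pairwise orthogonal vectors $t_1,\dots,t_k$ such that $t_j$ is a convex combination of the vectors of $U_j$ and $\langle t_j,t_j\rangle\le0$.

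Given $t_1,\dots,t_{j-1}$, fix $a\in[n]$. As $u$ ranges over $\{\pm1\}^{j-1}\times\{a\}$, the points $(\langle z_u,t_i\rangle)_{i<j}$ meet every closed orthant. No linear functional is positive on all of them, so their convex hull contains zero. Hence some convex combination $w_a$ of these $z_u$ is orthogonal to $t_1,\dots,t_{j-1}$. Since $U_j$ is independent, $\langle w_a,w_b\rangle\le0$ for $a\ne b$. Lemma 2.2 supplies $t_j$.

The $t_j$ are linearly independent. Otherwise $\sum_i\alpha_it_i=0$ with some $\alpha_i>0$. Take the node $u\in U_{k+1}$ with $\sigma_i=1$ exactly when $\alpha_i>0$. Then $\sum_i\alpha_i\langle t_i,z_u\rangle>0$, a contradiction.

The form is nonpositive on the $k$-dimensional span of the $t_j$. This span meets $\mathbb R^p\times\{0\}$ only in zero, so $q\ge k$. ∎

### 4.2 The cost of symmetry

The classical *sign rank* of a $\pm1$ matrix is the least rank of a real matrix with the same strict signs. The *symmetric sign rank* requires that matrix to be symmetric, as in (1). Replacing $M$ by $M+M^\top$ shows that symmetry costs at most a factor of two. A similar doubling bound appears for complex embeddings in Trouillon et al. (2017). Higher stars show that the factor two is asymptotically necessary.

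**Theorem 4.2.** *Let $r\ge2$. Every symmetric sign matrix of sign rank at most $r$ has symmetric sign rank at most $2r-1$. Some such matrix has symmetric sign rank at least $2r-2$, even when its diagonal is ignored.*

*Proof.* For the upper bound, let $M$ have rank at most $r$ and the required signs. Multiply row $u$ by $M_{1u}/M_{u1}>0$. The first row and the first column now equal the same vector $m$. The matrix $M'=M-mm^\top/M_{11}$ has rank at most $r-1$. Therefore

$$M+M^\top=2mm^\top/M_{11}+M'+M'^\top$$

has the required signs and rank at most $2r-1$.

For the lower bound, put $k=r-1$ and take the vectors $y_u$ of $H_{k,2k}$. Choose a unit vector $w$ such that every $h_u=w\cdot y_u$ is nonzero. On two copies of the node set, define vectors in $\mathbb R^{k+1}$ by

$$\begin{aligned}a_u&=(y_u,\,0),& b_u&=(-y_u,\,\Lambda h_u),\\ a_{u'}&=(y_u,\,h_u),& b_{u'}&=(y_u+\Lambda h_uw,\,-\Lambda h_u).\end{aligned}$$

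With $K_{uv}=y_u\cdot y_v$, the matrix of products $a\cdot b$ is

$$\begin{pmatrix}-K&K+\Lambda hh^\top\\-K+\Lambda hh^\top&K\end{pmatrix}.$$

It has rank at most $r$. For large $\Lambda$, it has no zeros and its sign pattern is symmetric.

Suppose that a symmetric matrix with these off-diagonal signs has $p$ positive and $q$ negative eigenvalues, with $p+q<2k$. Theorem 4.1 applied to the first diagonal block gives $q\ge k$. Applied to the negative of the second block, it gives $p\ge k$. This is a contradiction. ∎

## 5 Conclusion

Exactly $\lfloor d/2\rfloor+1$ cutoffs are necessary and sufficient to reconstruct all $d$-degenerate graphs in bounded dimension. No bounded number of ordinary coordinates can replace the last one.

Some quantitative questions remain. The constant in our logarithmic lower bound is only $d^{-O(d)}$. We do not know whether dimension of order $d^2$ is necessary at the threshold. We also have not decided between $2r-2$ and $2r-1$ in Theorem 4.2.

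## A Deferred Proofs

### A.1 Proof of Lemma 3.3

Write the restriction of $-M$ to the list $b_1,\dots,b_k,c_1,\dots,c_k$ as

$$W=\begin{pmatrix}D&T\\T^\top&E\end{pmatrix}.$$

This matrix has at most $q$ positive eigenvalues. The hypotheses give $D\succeq-2k\varepsilon I$ and $\|E\|\le k$ in operator norm.

They also give $T=T_0+T_1$, where $T_0$ is upper triangular with unit diagonal and entries in $[-1,1]$, and $\|T_1\|\le2k\varepsilon\le2^{-k}$. Back substitution yields $|(T_0^{-1})_{ij}|\le2^{j-i-1}$ for $i<j$. All absolute row and column sums of $T_0^{-1}$ are therefore at most $2^{k-1}$, and so is its operator norm. It follows that

$$\|T^\top x\|\ge(2^{1-k}-2^{-k})\|x\|=2^{-k}\|x\|.$$

For $x\ne0$ and $v=(x,\,T^\top x/k)$, we obtain

$$v^\top Wv\ \ge\ -2k\varepsilon\|x\|^2+\Bigl(\frac2k-\frac1k\Bigr)\|T^\top x\|^2\ \ge\ \frac{\|x\|^2}{2k\,4^k}>0 .$$

Thus $W$ is positive definite on a $k$-dimensional subspace, and $q\ge k$. ∎

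### A.2 Proof of Lemma 3.4

Let $\mathcal K$ be the convex cone generated by the vectors of $T_f$. We claim that some $t\in\mathcal K$ satisfies $\langle t,t\rangle<0$.

Suppose not. By Lemma 2.2, the leaves of the $i$-th star have a convex combination $t_i$ with $\langle t_i,t_i\rangle=0$. Let $o_j$ be the vector of the $j$-th center. Since $\langle t_i+so_j,\,t_i+so_j\rangle\ge0$ for all $s>0$, we have $\langle t_i,o_j\rangle\ge0$. Non-adjacency forces equality for $i\ne j$, while adjacency gives $\langle t_i,o_i\rangle>0$. Hence $t_1,\dots,t_{f+1}$ are linearly independent, contradicting $p+q\le f$. This proves the claim.

Every node $u$ of $G$ satisfies $\langle z_u,t\rangle\le0$. Replacing each $z_u$ by $z_u+\delta t$ therefore strictly decreases all products between nodes of $G$. For small $\delta>0$, the edges remain positive and all non-edges become negative. These inequalities survive a further small perturbation of the vectors, which we choose to make every diagonal entry nonzero. ∎
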